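# Decision Trees are Teachable in the Average Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The teaching dimension of a Boolean function is the least number of labeled examples that single it out within a concept class. For decision trees with at most $s$ leaves over $n$ variables it can be as large as $2^{\min(n,s-1)}$. We show that its average over the class is $\mathrm{poly}(n,s)$ for every $s$.

More precisely, there is a constant $\gamma>0$ such that for $2\le s\le 2^{\gamma n}$ the average lies between $s-O(1)$ and $O(ns\log n)$. For $s=\mathrm{poly}(n)$ it is $O(s\sqrt n\log^2 n)$. The average is taken over functions, not over trees. The proof combines a rigidity theorem for most decision trees with an influence argument that transfers counts of trees to the uniform distribution on functions.

## 1 Introduction

A learner that draws random examples or asks queries has to find the informative inputs for itself. A teacher who knows the target can hand them over. In the model of Goldman and Kearns [7] and Shinohara and Miyano [15], a *teaching set* for $f$ within a class $\mathcal C$ is a set of examples on which no other member of $\mathcal C$ agrees with $f$. The size of a smallest one is the *teaching dimension* of $f$.

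The maximum of this quantity is often governed by a few degenerate concepts, such as the constant functions. This has led to the study of the *average teaching dimension*, its mean over $f\in\mathcal C$. The size of a class says little about this mean, since Kushilevitz *et al.* [10] showed that it can be of order $\sqrt{|\mathcal C|}$.

Anthony *et al.* [2] proved an $O(n^2)$ bound for Boolean halfspaces, where the answer is now known to be $\Theta(n)$ [6, 1]. Balbach [4] obtained linear bounds for 1-decision lists and 2-term DNF. Lee, Servedio and Wan [11] proved an $O(ns)$ bound for $s$-term DNF and monotone DNF with $s$ up to $2^{\Theta(n)}$, and also treated juntas and very sparse $GF_2$ polynomials. They suggested that expressive classes which resist learning may quite generally be easy to teach on average.

Decision trees are a basic test of this suggestion, and we know of no earlier polynomial bound for them. The DNF theorem does not help, because averages do not pass to subclasses. Its method does not apply either. The terms of a random DNF are long and far apart, so all but an $O(s)/2^n$ fraction of the class has a simple structure, and the exceptions can be taught by their truth tables. The leaves of a tree fill the whole cube, variables must repeat once $s>n+1$, and a node carries only $O(\log n)$ bits. Local coincidences therefore cannot be treated as exponentially rare.

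**Our Results.** Let $\mathcal T_{\le s}$ be the class of Boolean functions on $\{0,1\}^n$ that have a decision tree with at most $s$ leaves, and put
$$D=\min\{n,\sqrt{n\log s\,\log n}\}.$$

**Theorem 1.** *There is a constant $\gamma>0$ such that for $2\le s\le2^{\gamma n}$, the average teaching dimension of $\mathcal T_{\le s}$ is at least $s-O(1)$ and at most $O(sD\log n)$.*

If $s>2^{\gamma n}$ then the whole cube has at most $s^{1/\gamma}$ points. Hence:

**Corollary 1.** *For every $1\le s\le 2^n$, the average teaching dimension of $\mathcal T_{\le s}$ is $\mathrm{poly}(n,s)$.*

The teacher can also cope with a learner that considers somewhat larger trees.

**Theorem 2.** *Let $2\le s\le2^{\gamma n}$ and $0\le t\le n/2$. The teaching dimension of $f$ within $\mathcal T_{\le s+t}$, averaged over $f\in\mathcal T_{\le s}$, is at least $\Omega(2^ts)$ and at most $O\big((D+2^{O(t)})\,s\log n\big)$.*

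In this range teaching thus stays polynomial exactly when $t=O(\log ns)$. For threshold circuits, by contrast, one extra gate makes every target exponentially hard to teach [3].

Our teaching sets also certify that the target has no smaller tree. They are therefore coresets in the sense of Koch, Strassle and Tan [9], who built such sets for the functions arising in their hardness reduction. Jackson and Servedio [8] studied a different average-case problem, the approximate learning of random trees of logarithmic depth.

**Our Approach.** We compare an optimal tree for $f$ with a competing tree and cut both off at the subcubes they share. Section 3 shows, by incompressibility arguments [12], that very few trees can be left over after such a cut. Section 4 shows that a fixed tree with $k$ internal nodes sits at the top of a small tree for a random function with probability $(O(1)/n)^k$. Section 5 pays $2^{O(k)}\log n$ examples for each exceptional region of size $k$ and sums over regions, as in a Peierls argument [13]. The idea of charging brute force to rare exceptions comes from [11]. Here the exceptions are parts of a tree instead of whole functions.

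## 2 Preliminaries

Logarithms are base 2. A *subcube* $C$ is obtained by fixing some variables. The others are *free*, and $\dim C$ is their number. We write $p^x$ for the point $p$ with variable $x$ flipped. A point $p$ is *$x$-sensitive* for $F$ if $F(p)\ne F(p^x)$. The *influence* of $x$ is the fraction of such points.

**Decision trees.** A *vertex* of a tree is either a *leaf* or a *node*; nodes are always internal. A tree on $C$ queries only free variables of $C$, and none twice on a path. Its size $|T|$ is its number of leaves. For a vertex $v$ we write $C_v$ for the subcube of points reaching $v$ and $T_v$ for the subtree at $v$. A node $v$ queries the variable $x_v$. The tree *reads* $x$ on $p$ if the path of $p$ contains a node querying $x$.

Let $L(f)$ be the least size of a tree for $f$. In an optimal tree every subtree is optimal, and $f|_{C_v}$ depends on $x_v$.

**Fact 1.** *A tree of size $m$ reads at most $\log m$ variables on average. Hence it has a leaf of depth at most $\log m$, and the influences of its function sum to at most $\log m$.*

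Indeed, the average number of variables read is the entropy of the leaf reached.

**Fact 2 ([14]).** *For $1\le t\le n$ there is a set of $O(t2^t\log(2n))$ points meeting every subcube of $\{0,1\}^n$ that fixes at most $t$ variables. We call such a set $t$-universal.*

**Chains.** Consider a tree in which sibling leaves have different values. Link a node to its parent if the two have leaf children with the same value. The links partition the nodes into downward paths called *chains*. The top node of a chain is its *head*.

A chain tests a conjunction of literals, so its tests can be reordered without changing the function or the other chains. A tree is *normal* if sibling leaves have different values and the indices of the variables increase down every chain. For each $f$ we fix a normal optimal tree $T(f)$, and write $\mathrm{dep}(f)$ for its depth.

**Worst-case teaching dimension.** Let $t=\min(n,s-1)$. The $2^t$ conjunctions that fix $x_1,\dots,x_t$ belong to $\mathcal T_{\le s}$ and are pairwise disjoint. Teaching the constant $0$ therefore takes at least $2^t$ examples.

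## 3 Most Trees are Rigid

A *pattern* is a decision tree in which each leaf is labeled $0$, labeled $1$, or is a *hole*. Each hole has its own value, shared by no other leaf. The *shape* of a pattern is what remains when its variables are erased. There are $2^{O(k)}$ shapes with $k$ nodes.

Let $U$ be a pattern with $k$ nodes computing $F$, and let $U'$ be a tree on the same cube computing $G$. For a node $u$ of $U$ put
$$\mathrm{err}(u)=\Pr_{p\in C_u}\big[F\ne G\text{ at }p,\text{ or at }p^y\text{ for some }y\text{ queried above }u\big].$$

**Definition 1.** *The tree $U'$ is an $\varepsilon$-rival of $U$ if*

1. *$U'$ has at most $(1+\varepsilon)k$ nodes;*
2. *$\sum_u\mathrm{err}(u)\le\varepsilon k$; and*
3. *no node of $U$ other than the root has the same subcube as a vertex of $U'$.*

**Theorem 3.** *For every $\eta>0$ there is an $\varepsilon>0$ with the following property. If $k\ge1/\varepsilon$ and $\log k\le\varepsilon n$, then at most $(\eta n)^k$ normal patterns with $k$ nodes over $n$ variables have an $\varepsilon$-rival.*

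The proof occupies this section. Suppose the theorem fails for some $\eta$. Then for each $i=1,2,\dots$ there are $k\ge i$ and $n\ge i\log k$ such that more than $(\eta n)^k$ normal patterns have a $(1/i)$-rival. Asymptotic notation in this section refers to $i\to\infty$ with all other parameters fixed, and assertions are meant for large $i$.

Call a property of normal patterns *thin* if, for all large $i$, at most $(\eta n/2)^k$ patterns have it. We will exhibit countably many thin properties, taking all parameters rational. Since $i2^{-k}<1$, we can choose for each $i$ a pattern $U$ with a $(1/i)$-rival $U'$ so that each of these properties fails for all large $i$. Fix such a choice. We will contradict condition 3.

### 3.1 Local structure

For a node $v$ of $U$ and any variable $x$, let $I_v(x)$ be the fraction of $C_v$ that is $x$-sensitive for $F$. Call $v$ *$j$-mixed* if it has two leaves of different values at most $j$ levels below it.

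**Lemma 1.** *Let $\alpha>0$.*

- *(a) For each $j$ and all but $o(k)$ nodes $v$, the nodes within distance $j$ of $v$ query distinct variables.*
- *(b) For some $q$, at most $\alpha k$ nodes lie in chains of more than $q$ nodes.*
- *(c) For some $j$, all but $\alpha k$ nodes are $j$-mixed.*
- *(d) For some $\theta>0$, all but $\alpha k$ nodes $v$ have $I_v(x_v)\ge\theta$.*

*Proof.* (a) List the nodes in preorder. There are at most $2^{O(k)}n^{(1-\alpha)k}$ patterns in which $\alpha k$ nodes repeat the variable of an earlier node within distance $2j$. This is thin for every $\alpha$, so $U$ has $o(k)$ such nodes. Each affects $O(1)$ choices of $v$.

(b) A chain of $m>q$ nodes has at most $\binom nm\le(en/q)^m$ increasing labelings. So at most $2^{O(k)}(e/q)^{\alpha k}n^k$ patterns violate (b), where the implied constant is absolute. This is thin for large $q$.

(c) Let $j=t(q+1)$, and call a chain long if it has more than $q$ nodes. Suppose $v$ is not $j$-mixed, and no node of a long chain lies between $0$ and $j$ levels below $v$. A node fewer than $j$ levels below $v$ then has at most one leaf child, and consecutive such nodes with a leaf child are linked. Thus every downward path branches at least once in each $q+1$ steps, and $v$ has at least $2^t$ nodes exactly $j$ levels below it. There are at most $2^{-t}k$ such $v$.

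Any other node that is not $j$-mixed lies in a long chain or at most $j$ levels above the head of one. If long chains contain $m$ nodes in total, this accounts for at most $(1+t)m$ nodes. Choose $t$ large, and then choose $q$ by (b).

(d) Suppose that $v$ and those of its children that are nodes are $j$-mixed, and that $v$ is as in (a). Within $j+1$ levels there are leaves on both sides of $v$, and not all have the same value. Hence two leaves on opposite sides have different values. Their paths below $v$ use disjoint variables, so $I_v(x_v)\ge4^{-j}$. Now apply (a) and (c). □

A node is *large* if one of its children is a node. A node $u$ is *$\theta$-anchored* if $I_u(y)\ge\theta$ for every variable $y$ queried above $u$.

**Lemma 2.** *For every $\alpha>0$ there is a $\theta>0$ such that at most $\alpha k$ large nodes fail to be $\theta$-anchored.*

*Proof.* Let $\lambda(u)$ be the average number of variables that $U_u$ reads on $C_u$. A node contributes $2^{-m}$ to $\lambda$ at its ancestor $m$ levels up, so $\sum_u\lambda(u)\le2k$. For each large $u$ fix a child $u'$ that is a node. By Lemma 1(d) there is a $\theta_0>0$ such that all but $\alpha k/2$ large nodes satisfy
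$$I_u(x_u)\ge\theta_0,\qquad I_u(x_{u'})\ge\theta_0,\qquad\lambda(u)\le1/\theta_0 .$$
We show that it is a thin property for $\alpha k/2$ of these nodes not to be $(\theta_0/10)$-anchored.

Let $u$ be such a node, with $I_u(y)<\theta_0/10$, and define $g(p)=F(p^y)$ on $C_u$. The influences of $g$ and of $F|_{C_u}$ differ by less than $\theta_0/5$. So the list of variables with influence at least $\theta_0/2$ on $g$ contains $x_u$ and $x_{u'}$, and has length at most $4/\theta_0^2$. This list is determined by $C_u$ and the *opposite subtree*, namely the subtree not containing $u$ at the ancestor that queries $y$.

Keep at least half of these nodes so that the pairs $\{u,u'\}$ are disjoint. In a depth-first traversal with children taken in random order, the opposite subtree precedes $u$ with probability $1/2$. Fix a traversal in which this happens for at least $\alpha k/8$ of the kept nodes, and mark them.

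Now describe $U$ by giving its shape, the traversal and the marks, and then its variables in traversal order. At a marked node we give both $x_u$ and $x_{u'}$ by naming $y$ and two positions in the list, which is $O(n)$ choices. The number of descriptions is at most $2^{O(k)}n^{k-\alpha k/8}$. □

### 3.2 Describing one tree by means of another

Put $\tau=\lceil2\log k\rceil$ and $M=\lceil\sqrt{n\tau}\,\rceil$. Then $M\to\infty$ and $\tau/M\le M/n\to0$.

For each tree $H$ with at most $2k$ nodes, fix a partition of its nodes into connected *pieces* of at most $M$ nodes, all but one of which have at least $M/2$ nodes. If $H$ has at most $M$ nodes we use a single piece. Otherwise we repeatedly remove a lowest subtree with at least $M/2$ remaining nodes. There are at most $4k/M+1=o(k)$ pieces.

Let $h(H)$ be the sum, over the pieces, of the number of distinct variables in the piece. The *last piece* of a point is the last one that its path enters. We say that $H$ reads $x$ *early* on $p$ if it reads $x$ outside the last piece of $p$.

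Fix an integer $d\ge0$ and $\theta>0$. For a node $v$ of $U$, let $\hat v$ be its ancestor $d$ levels up, or the root if there is none. Let $X(H)$ be the set of nodes $v$ such that $H$ reads $x_v$ on at least a $\theta$ fraction of $C_{\hat v}$. Define $Y(H)\subseteq X(H)$ in the same way with "reads early" in place of "reads".

**Lemma 3.** *Uniformly over all trees $H$ with at most $2k$ nodes,*
$$|X(H)|+|Y(H)|\le h(H)+o(k).$$

*Proof.* Fix $\alpha>0$. We show that at most $2^{O(k)}n^k(M/n)^{\alpha k/2}$ patterns have an $H$ with $|X|+|Y|\ge h+\alpha k$, so that this property is thin.

Suppose first that $2k\le M$. Then $H$ has one piece and $Y$ is empty. We give the shape of $U$, the set $X$, and the set of variables of $H$. We then give each $x_v$ with $v\in X$ as a member of that set. The number of descriptions is at most
$$2^{O(k)}\binom nh h^{|X|}n^{k-|X|}\le2^{O(k)}n^k(h/n)^{|X|-h}\le2^{O(k)}n^k(M/n)^{\alpha k}.$$

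Now let $2k>M$, so that there are $O(k/M)$ pieces. Draw uniform points $z_1,\dots,z_J$, where $J$ is a constant. Let $p_{v,j}$ be $z_j$ overwritten by the values fixed in $C_{\hat v}$. Call $p_{v,j}$ *short* if $H$ reads on it at most $\tau$ variables that are free in $C_{\hat v}$. A union bound over the leaves of $H$ shows that it is short with probability at least $1-(2k+1)2^{-\tau}=1-o(1)$.

Let $X'$ consist of those $v\in X$ for which $H$ reads $x_v$ on some short $p_{v,j}$. Let $Y'\subseteq X'$ consist of those $v\in Y$ for which it does so early. For large $J$, Markov's inequality gives
$$|X'|+|Y'|\ge h+\alpha k/2$$
with probability at least $1/2$. So one choice of $z_1,\dots,z_J$ works for half of the patterns being counted. Fix it, and describe each of these patterns in three steps.

1. Give the shape of $U$, the sets $X'$ and $Y'$, and a suitable index $j$ for each $v\in X'$. This is $2^{O(k)}$ choices.
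2. Give the tree formed by the pieces of $H$, the set of variables of each piece, and the subcube at the root of each piece. A set of $m$ variables costs $\binom nm\le e^M(n/M)^m$ choices. A root subcube costs at most $3^M$ choices once the parent piece has been described. The total is $2^{O(k)}(n/M)^h$.
3. Give the variables of $U$ from the top down.

When we reach $v\in X'$ in step 3, we know the point $p_{v,j}$. We also know its last piece, which is the deepest piece whose root subcube contains it. The variables read early are those fixed in that subcube, and at most $\tau$ of them are free in $C_{\hat v}$. So $x_v$ costs at most $\tau$ choices if $v\in Y'$, and at most $M+\tau\le2M$ choices if $v\in X'\setminus Y'$. The remaining nodes cost $n$ choices each.

The number of descriptions is therefore at most
$$2^{O(k)}n^k\,(M/n)^{|X'|-h}\,(\tau/M)^{|Y'|}\le2^{O(k)}n^k(M/n)^{\alpha k/2}.\qquad\square$$

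We will apply this to $U'$ and to contractions of it. Let $W$ be a set of nodes of $U'$ that is closed under lowest common ancestors. Form a tree $H_W$ on $W$ by taking as the child of $w$ on each side the highest member of $W$ on that side, or a leaf if there is none. A point that visits $w\in W$ in $U'$ also visits it in $H_W$.

Let $W_0$ be the set of nodes of $U'$ that share their variable with another node of the same piece. Let $W^*$ be its closure under lowest common ancestors, so that $|W^*|\le2|W_0|$.

**Lemma 4.** *Fix $d$ and $\theta>0$. All but $o(k)$ nodes $v$ of $U$ satisfy the following.*

- *(a) $U'$ reads $x_v$ early on less than a $\theta$ fraction of $C_{\hat v}$.*
- *(b) There is a node $\phi(v)\notin W^*$ of $U'$ such that $U'$ reads $x_v$ at a node other than $\phi(v)$ on less than a $3\theta$ fraction of $C_v$.*

*Proof.* The tree $U'$ reads $x_v$ on at least an $I_v(x_v)-2\,\mathrm{err}(v)$ fraction of $C_v$. Lemma 1(d) and condition 2 therefore give:

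$(*)$ For every $\alpha>0$ there is a $\theta'>0$ such that, for all but $\alpha k$ nodes $v$, the tree $U'$ reads $x_v$ on at least a $\theta'$ fraction of $C_v$.

Apply Lemma 3 to $U'$ with threshold $\min(\theta,2^{-d}\theta')$. We get
$$(1-\alpha)k+|Y(U')|\le h(U')+o(k).$$
Since $\alpha$ is arbitrary and $U'$ has at most $k+o(k)$ nodes, (a) follows, and also $h(U')\ge k-o(k)$. Hence $|W_0|=o(k)$ and $|W^*|=o(k)$.

Next apply Lemma 3 to $H_{W^*}$ with $d=0$. For all but $o(k)$ nodes $v$, the variable $x_v$ is read inside $W^*$ on less than a $\theta$ fraction of $C_v$.

The *$v$-mass* of a piece of $U'$ is the fraction of $C_v$ on which $x_v$ is read in that piece. Call $v$ *scattered* if the pieces other than the heaviest have total $v$-mass at least $2\theta$. A piece contains at most one node outside $W^*$ that queries $x_v$. So (b) follows once we show that $o(k)$ nodes are scattered.

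Suppose that $\beta k$ nodes are scattered for infinitely many $i$, where $\beta>0$ is fixed. Take $\alpha=\beta/10$ and $\theta'\le\theta$ in $(*)$. For scattered $v$, the pieces can be divided into two groups of $v$-mass at least $\theta$ each. Indeed, either the heaviest piece is such a group, or we can add pieces to the first group until its mass reaches $\theta$.

Keep each piece independently with probability $1/2$, and let $W$ be the closure of the union of the kept pieces. Taking the closure adds only common ancestors of roots of pieces, so $\mathbf E|W|\le k/2+o(k)$.

By symmetry, a group retains at least half of its mass with probability at least $1/2$. Define $X(H_W)$ with $d=0$ and threshold $\theta'/2$. Each node covered by $(*)$ belongs to it with probability at least $1/2$, and each scattered node with probability at least $3/4$. Thus
$$\mathbf E\big[|X(H_W)|-|W|\big]\ge\tfrac12(1-\alpha)k+\tfrac14\beta k-\tfrac12k-o(k)=\beta k/5-o(k),$$
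contradicting Lemma 3. □

### 3.3 Finding a common subcube

We now complete the proof of Theorem 3.

**Choosing the node.** A *candidate* is a large node that is the head of its chain. Every other head has two leaf children. The nodes with two leaf children outnumber those with none by exactly one, and the latter are all candidates. By Lemma 1(b) there are $\Omega(k)$ chains, so there are at least $ck$ candidates for some constant $c>0$.

By Lemma 2, choose $\theta_0\in(0,1)$ so that at most $ck/4$ large nodes are not $\theta_0$-anchored. Choose $d$ with $2^{-d}\le\theta_0/2$, and discard the $O(1)$ candidates of depth less than $d$. The *near ancestors* of a candidate $u$ are its $d$ ancestors from its parent up to $\hat u$. The variables queried above $\hat u$ are *far*.

Call $u$ *solitary* if no vertex below $\hat u$ on the path to $u$, including $u$, has a large sibling. In that case $u$ is the only large node $d$ levels below $\hat u$. So at most $ck/4$ solitary candidates have $\hat u$ not $\theta_0$-anchored, and we discard them.

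Next use Lemmas 1 and 2 to choose $j$ and $\theta_1>0$ so that, after discarding another $ck/4$ candidates, each remaining $u$ satisfies the following:

- all nodes within distance $d+2$ of $u$ are $j$-mixed, and the large ones are $\theta_1$-anchored;
- all nodes within distance $2d+j$ of $u$ query distinct variables.

Put $\beta=\min(\theta_0/2,\ 2^{-d}\theta_1,\ 4^{-(d+j+1)})$. We claim that each remaining candidate has three properties, with sensitivity referring to $F$.

- **(P1)** For each $y$ queried above $u$, at least a $\beta$ fraction of $C_u$ is $y$-sensitive.
- **(P2)** For each far $y$, at least a $\beta$ fraction of $C_{\hat u}$ is $y$-sensitive and lies outside $C_u$.
- **(P3)** For each near ancestor $a$, each $x$ free in $C_u$ and each $b\in\{0,1\}$, at least a $\beta$ fraction of $C_a$ is $x_a$-sensitive and has $x=b$.

Property (P1) holds because $u$ is anchored. For (P2), if $u$ is solitary we use that $\hat u$ is $\theta_0$-anchored and that $C_u$ is a $2^{-d}$ fraction of $C_{\hat u}$. Otherwise we use the large sibling, which is $\theta_1$-anchored.

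For (P3), note that at most one node within $d+j$ levels below $a$ queries $x$. If there is one, call its child on the side $x\ne b$ *blocked*. No ancestor of $u$ queries $x$, so no child of such an ancestor is blocked. Call a vertex *clear* if it is incomparable with the blocked vertex, or if nothing is blocked. Call a leaf *available* if it is clear and at most $d+j+1$ levels below $a$.

Each child of $a$ is clear or has a clear child. By mixedness, both sides of $a$ contain available leaves. Moreover, two available leaves have different values. This is immediate if $u$ is clear. Otherwise the blocked vertex is below $u$, so the sibling of $u$ and one child of $u$ are clear. If either is a node, it is mixed. If both are leaves, their values differ because $u$ is a head.

Hence two available leaves on opposite sides of $a$ have different values. Their paths below $a$ use disjoint variables and are consistent with $x=b$. This proves (P3).

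Let $\theta>0$ be a small constant. By Lemma 4 and condition 2, we can fix a remaining candidate $u$ such that $\mathrm{err}(\hat u)\le\theta$ and all near ancestors satisfy Lemma 4. Call $p\in C_{\hat u}$ *regular* if:

- $F=G$ at $p$, and at $p^y$ for every $y$ queried above $u$;
- for each near ancestor $a$, the tree $U'$ does not read $x_a$ early on $p$;
- for each near ancestor $a$ with $p\in C_a$, the tree $U'$ reads $x_a$ on $p$ at no node other than $\phi(a)$.

The irregular points form an $O(d2^d\theta)$ fraction of $C_{\hat u}$. We take $\theta$ so small that this is less than $2^{-d}\beta$. Then each set in (P1)–(P3) contains a regular point. If a regular point is $y$-sensitive for a variable $y$ queried above $u$, then $U'$ reads $y$ on it.

**The node is shared.** Let $\psi$ be the lowest vertex of $U'$ whose subcube contains $C_u$. We show that every variable queried above $u$ is queried above $\psi$. Then $C_\psi=C_u$, contradicting condition 3.

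First let $a$ be a near ancestor. By (P1), $U'$ reads $x_a$ at $\phi(a)$ on some point of $C_u$. Suppose that $\phi(a)$ is not above $\psi$. Then $\psi$ is a node, its variable $x$ is free in $C_u$, and $\phi(a)$ lies strictly below $\psi$, say on the side $x=1-b$. By (P3) there is a regular $x_a$-sensitive point of $C_a$ with $x=b$. This point must also visit $\phi(a)$, which is impossible. So every $\phi(a)$ is above $\psi$.

Now let $y$ be far. Take regular $y$-sensitive points $p\in C_u$ and $p'\in C_{\hat u}\setminus C_u$. The path to $\psi$ queries only variables fixed in $C_u$, and it queries all variables of near ancestors. So the paths of $p$ and $p'$ separate at $\phi(a)$ for some near ancestor $a$.

Neither path reads $x_a$ early, so from $\phi(a)$ onward both stay in the piece of $\phi(a)$. Both paths read $y$. If they did so below $\phi(a)$, then $\phi(a)$ would be the lowest common ancestor of two nodes of $W_0$, contrary to $\phi(a)\notin W^*$. Hence $y$ is queried above $\phi(a)$, and so above $\psi$. This proves Theorem 3. □

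## 4 The Uniform Distribution on $\mathcal T_{\le s}$

Theorem 3 counts trees, but one function can have many trees. This section provides the link. Write $\mathcal T(n,m)$ for the class of functions of $n$ variables with $L(f)\le m$.

### 4.1 The top of a tree

Let $f\in\mathcal T(n,m)$. Call a variable $x$ a *valid root* if $L(f|_{x=0})+L(f|_{x=1})\le m$, and let $R(f)$ be the number of valid roots.

**Lemma 5.** *There is a constant $B_0\ge1$ such that $\mathbf E\,R(f)\le B_0$ for uniform $f\in\mathcal T(n,m)$, whenever $m\le2^{n/200}$.*

*Proof.* Let $\mathrm{Inf}_j(f)$ be the influence of $x_j$, and put
$$u_j(f)=\max(\mathrm{Inf}_j(f)-\tfrac14,\,0),\qquad Q(f)=\sum_ju_j(f)^2 .$$
Fix $m$. For every $n$, let $q_n$ be the maximum over $m'\le m$ of $\ln\mathbf E\,e^{Q(f)}$, with $f$ uniform in $\mathcal T(n,m')$. Fact 1 gives $q_n\le\log m$.

Take $f$ uniform in $\mathcal T(n,m')$ and condition on a given $x$ being a valid root. The two restrictions $(f_0,f_1)$ are then uniform among pairs with $L(f_0)+L(f_1)\le m'$. Complementing $f_1$ preserves this distribution and replaces the influence $I$ of $x$ by $1-I$. So $x$ has influence at least $1/2$ with conditional probability at least $1/2$. Summing over $x$ gives
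$$\mathbf E\,R\le32\,\mathbf E\,Q\le32q_n.\tag{1}$$

It remains to bound $q_n$. Keep the conditioning, and assume that $n\ge2$ and $n-1\ge96\log m$. For $x_j\ne x$, convexity gives $u_j(f)\le(u_j(f_0)+u_j(f_1))/2$. Let $A=\{j:u_j(f_1)>0\}$, so that $|A|\le4\log m\le(n-1)/24$. Using $(a+b)^2/4\le a^2+b^2/3$ for $j\in A$, we get
$$Q(f)\le1+\tfrac14Q(f_0)+\tfrac13Q(f_1)+\sum_{j\in A}u_j(f_0)^2 .$$

The distribution is also preserved by a random permutation of the variables of $f_1$. Under such a permutation, a fixed set of $r$ indices lies in $A$ with probability at most $24^{-r}$. Since $e^z\le1+2z$ on $[0,1]$, the exponential of the last sum has mean at most
$$\prod_j\big(1+u_j(f_0)^2/12\big)\le e^{Q(f_0)/12}.$$
Given either restriction, the other is uniform in some $\mathcal T(n-1,m'')$ with $m''\le m$. Hölder's inequality therefore gives
$$\mathbf E\big[e^{Q(f)}\mid x\text{ is valid}\big]\le e\cdot\mathbf E\,e^{(Q(f_0)+Q(f_1))/3}\le e^{1+2q_{n-1}/3}.$$

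Constant functions have $Q=0$, and all others have $R\ge1$. Hence $\mathbf E\,e^Q\le1+\mathbf E[Re^Q]$, and (1) yields
$$e^{q_n}\le1+32q_n\,e^{1+2q_{n-1}/3}.$$
Since $\ln(1+32eq)\le q/9+O(1)$, it follows that $q_n\le\frac34q_{n-1}+O(1)$. If $\log m\le n/200$, we may iterate this from dimension $\lceil n/2\rceil$. We obtain $q_n\le(3/4)^{\lfloor n/2\rfloor}\log m+O(1)=O(1)$. □

A *frame* is a decision tree with unlabeled leaves. It *fits $f$ with budget $m$* if $\sum_\ell L(f|_{C_\ell})\le m$, where $\ell$ ranges over its leaves.

**Lemma 6.** *There is a constant $B$ with the following property. If $m\le2^{n/400}$, then any fixed frame with $k$ nodes fits a uniform $f\in\mathcal T(n,m)$ with budget $m$ with probability at most $(B/n)^k$.*

*Proof.* Suppose first that the frame has depth at most $n/2$, and grow it one node at a time. Condition on the current frame fitting, and on the values of $f$ outside the leaf about to be split. The restriction to that leaf is uniform in some $\mathcal T(n',m')$ with $n'\ge n/2$ and $m'\le m$. By Lemma 5 and symmetry, the prescribed variable is a valid root with probability at most $2B_0/n$. This gives the bound $(2B_0/n)^k$.

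Now let the frame $U$ be deeper, so that $k>n/2$. We may assume $k<m$, since otherwise $U$ never fits. If $U$ fits $f$, complete it to a tree for $f$ of size at most $m$. Choose a leaf $\ell$ of that tree of depth at most $\log m$, and extend $U$ by the $j\le\log m$ further nodes on the path to $\ell$. The resulting frame $U_1$ fits $f$, and $f$ is constant on $C_\ell$. For each $j$ there are at most $m(2n)^j$ possible pairs $(U_1,\ell)$.

Fix such a pair. Truncate $U_1$ at depth $d=\lfloor n/2\rfloor$, and replace $\ell$ by a balanced frame with as many nodes as were removed. Since $2\lceil\log m\rceil\le d$, the new frame $U_2$ has depth at most $d$. It has $k+j$ nodes.

Match each leaf of $U_1$ of depth less than $d$, other than $\ell$, with itself in $U_2$. Match the remaining leaves arbitrarily. Each leaf other than $\ell$ is matched with a leaf of at least the same dimension. We can therefore copy the restrictions of $f$ to the matched leaves, using a fixed renaming of variables at each leaf.

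This maps the functions that $U_1$ fits and that are constant on $C_\ell$ injectively to functions that $U_2$ fits. By the first case, the probability that $U$ fits is at most
$$\sum_{j\le\log m}m(2n)^j(2B_0/n)^{k+j}=m^{O(1)}(2B_0/n)^k .$$
Since $\log m\le k$, the lemma follows. □

### 4.2 The interior of a tree

We now fix the constants. Let $\delta=1/400$ and $\eta=1/(5120B)$. Take $\varepsilon$ from Theorem 3, decreasing it so that $1/\varepsilon$ is an integer and is at least $3$. Let $\gamma\le\min(\varepsilon\delta,\delta/400)$ be a sufficiently small positive constant.

From here on $2\le s\le2^{\gamma n}$, and $f$ is uniform in $\mathcal T_{\le s}$. We assume that $n$ is large, since bounded $n$ affects only the implied constants. Write $\Delta=s-L(f)$. A subcube is *wide* if its dimension is at least $\delta n$, and a vertex is wide if its subcube is.

For a subcube $C$, consider the trees that have a vertex with subcube $C$ and agree with $f$ outside $C$. Let $b_C(f)$ be $s$ minus the least number of leaves that such a tree has outside $C$. Call $C$ a *site* of $f$ if
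$$4\le L(f|_C)\le b_C(f).$$
Equivalently, $L(f|_C)\ge4$ and $C$ occurs in some tree for $f$ of size at most $s$.

Let $\nu$ be the expected number of sites. We will bound several probabilities in terms of $\nu$, and Section 5.2 will then use those same bounds to show that $\nu=O(s)$.

**Lemma 7.** *If $C$ is wide and $U$ is a frame on $C$ with $k\ge3$ nodes, then*
$$\Pr\big[U\text{ fits }f|_C\text{ with budget }b_C(f)\big]\le2\,(B/\dim C)^k\,\Pr[C\text{ is a site}].$$

*Proof.* Condition on the values of $f$ outside $C$, which determine $b=b_C(f)$, and on $L(f|_C)\le b$. Then $f|_C$ is uniform in $\mathcal T(\dim C,b)$. If $b\le3$, then $U$ cannot fit. If $b\ge4$, then $C$ is a site with probability at least $1/2$, because $O(n^2)$ functions have size at most $3$ and $\Omega(n^3)$ have size $4$. Now apply Lemma 6. □

**Lemma 8.** *Let $w(f)$ be the number of wide leaves of $T(f)$. For $t\ge3$,*
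$$\Pr[\Delta=t]\le\mathbf E\big[w(f)\,\mathbf 1_{\Delta=t}\big]\le n^{-0.9t}\,\nu .$$

*Proof.* Fact 1 gives $w(f)\ge1$. We may assume $t<s$. Fix a frame with $t$ nodes on each wide subcube $C$. If $C$ is the subcube of a leaf of $T(f)$ and $\Delta=t$, then $f|_C$ is constant and $b_C(f)\ge t+1$, so the frame fits. Summing Lemma 7 over $C$ gives the bound $2(B/\delta n)^t\nu\le n^{-0.9t}\nu$. □

**Lemma 9.** *Let $V$ be the number of subcubes that fix at most $\log s$ variables. For every integer $d$ with $\log s+6<d\le n/2$,*
$$\Pr[\mathrm{dep}(f)\ge2d]\le2(2n)^6\,V\,e^{-d(d-\log s)/n}\,\nu .$$

*Proof.* The idea is to move a deep subtree to a shallow leaf, where it has more variables to choose from.

Suppose $\mathrm{dep}(f)\ge2d$. Choose a node $v$ at depth $d$ on a longest path of $T(f)$. Then $f|_{C_v}$ depends on exactly $r$ variables for some $r\ge d$. Let $a$ be the ancestor six levels above $v$. Let $\ell$ be a leaf of depth at most $\log s$; it is not below $a$.

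Replacing $f$ on $C_v$ by $0$ or by $1$ gives two functions on $C_a$ whose difference depends on six variables. Choose a replacement for which the result depends on at least three variables.

For each set $I$ of $r$ free variables of $C_\ell$, define $g_I$ by making this replacement and putting on $C_\ell$ a copy of $f|_{C_v}$, with its relevant variables renamed to $I$ in order. The corresponding change to $T(f)$ preserves its size. So $g_I\in\mathcal T_{\le s}$, and $C_a$ is a site of $g_I$.

To the pair $(f,I)$ assign the record consisting of $g_I$, the subcubes $C_a,C_v,C_\ell$, and the value of $f$ on $C_\ell$. There are at most $2(2n)^6V\nu\,|\mathcal T_{\le s}|$ records. A record determines $I$ and $r$. It also determines $f$ once the relevant variables of $f|_{C_v}$ are named, so it arises from at most $\binom{n-d}r$ pairs. Each $f$ gives at least $\binom{n-\lfloor\log s\rfloor}r$ pairs. The ratio of these two numbers is at most $e^{-r(d-\log s)/n}$. Double counting separately for each $r\ge d$ proves the lemma. □

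As $\gamma\to0$, the bound on $(\log V)/n$ tends to $0$. So for small enough $\gamma$, taking $d=\lfloor n/4\rfloor$ gives
$$\Pr[\mathrm{dep}(f)\ge n/2]\le2^{-n/20}\,\nu.\tag{2}$$

## 5 Teaching Decision Trees

### 5.1 The teaching set

Fix $f$ and let $T=T(f)$. A *cap* at a node $v$ is a pattern on $C_v$ obtained from $T_v$ by replacing the subtrees at some nodes other than $v$ by holes. Caps are normal, and there are at most $4^k$ caps at $v$ with at most $k$ nodes. The frame of a cap fits $f|_{C_v}$ with budget $b_{C_v}(f)$.

For a wide vertex $v$, let $\kappa_v$ be the largest $k\ge1/\varepsilon$ such that some cap at $v$ with $k$ nodes has an $\varepsilon$-rival. Put $\kappa_v=0$ if there is no such $k$. For a vertex that is not wide, put $\kappa_v=\lceil\delta n\rceil$. For an integer $\sigma\ge0$, define
$$k_v(\sigma)=\kappa_v+(\sigma+1)/\varepsilon .$$

**Comparing two trees.** Let $v$ be a node of $T$ and let $T'$ be any tree on $C_v$. Among the nodes strictly below $v$ whose subcubes also occur in $T'$, let $w_1,w_2,\dots$ be the highest ones. Let $w_i'$ be the vertex of $T'$ with the same subcube as $w_i$.

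Replace the subtrees at $w_i$ and $w_i'$ by holes of the same value. This gives a cap $U$ and a pattern $U'$ that satisfy condition 3 of Definition 1. We call $(U,U')$ the *comparison* of $T_v$ and $T'$. If they have $k$ and $k'$ nodes, then
$$|T'|-|T_v|=(k'-k)+\sum_i\big(|T'_{w_i'}|-|T_{w_i}|\big).\tag{3}$$

**Lemma 10.** *If $v$ is wide, $k'\le k+\sigma$ and $\sum_u\mathrm{err}(u)\le\varepsilon k$, then $k\le k_v(\sigma)$.*

*Proof.* Otherwise $k\ge1/\varepsilon$ and $\sigma\le\varepsilon k$. Then $U'$ is an $\varepsilon$-rival of $U$, although $k>\kappa_v$. □

**The examples.** The set $S(f,\sigma)$ has three parts, all labeled by $f$.

1. For each vertex $v$, take a $\min(3k_v(\sigma),\dim C_v)$-universal subset of $C_v$. If $v$ is not wide, this is all of $C_v$.
2. For each node $u$, take $r=\lceil4\varepsilon^{-1}\ln n\rceil$ independent uniform points $p\in C_u$. With each one take all points $p^y$ for $y$ queried above $u$.
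3. Consider the triples $(v,U,U')$ in which $U$ is a cap at $v$ with $k$ nodes, $U'$ is a pattern on $C_v$ with at most $2k$ nodes and the same holes, and $\sum_u\mathrm{err}(u)>\varepsilon k$. If no point of part 2 in $C_v$ distinguishes $U$ from $U'$, add a point that does.

For given $v$ and $k$ there are at most $n^{3k}$ such triples. Each survives part 2 with probability at most $e^{-\varepsilon kr}\le n^{-4k}$. We can thus fix the random choices so that part 3 has at most $s$ points. By Fact 2,
$$|S(f,\sigma)|=O(\log n)\cdot\Big(s\,(\mathrm{dep}(f)+1)+\sum_v16^{k_v(\sigma)}\Big).\tag{4}$$

**Theorem 4.** *Every tree of size at most $L(f)+\sigma$ that agrees with $f$ on $S(f,\sigma)$ computes $f$.*

*Proof.* We prove the following for every vertex $v$, from the leaves up: if a tree $T'$ on $C_v$ has size at most $|T_v|+\sigma$ and agrees with the examples in $C_v$, then it computes $f|_{C_v}$. Part 1 settles this when $v$ is a leaf or is not wide.

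Otherwise let $(U,U')$ be the comparison of $T_v$ and $T'$. Each term of the sum in (3) is nonnegative. Indeed, a smaller subtree would compute $f|_{C_{w_i}}$ by induction, contradicting optimality. Hence $k'\le k+\sigma$.

The patterns $U$ and $U'$ agree on all examples in $C_v$. If $k>k_v(\sigma)$, then $k'\le2k$, and parts 2 and 3 force $\sum_u\mathrm{err}(u)\le\varepsilon k$. This contradicts Lemma 10. So $k\le k_v(\sigma)$, and $k+k'\le3k_v(\sigma)$.

Every nonempty intersection of a leaf of $U$ with a leaf of $U'$ therefore contains a point of part 1. Thus $U$ and $U'$ compute the same function. Placing the trees $T_{w_i}$ in the holes of $U'$ gives a tree for $f|_{C_v}$, so $k'\ge k$ by optimality. By (3), each $T'_{w_i'}$ has size at most $|T_{w_i}|+\sigma$, and so it is correct by induction. □

### 5.2 Average-case teaching dimension

Define
$$Z(f)=(3n)^{\lfloor\Delta/4\rfloor}\sum_v16^{k_v(\Delta)},$$
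where $v$ ranges over the vertices of $T(f)$. Besides controlling (4), this quantity bounds the number of sites.

**Lemma 11.** *Every $f\in\mathcal T_{\le s}$ has at most $Z(f)$ sites.*

*Proof.* Let $C$ be a site. It is the subcube of a node $w'$ in a tree $T'$ for $f$ of size at most $s$. Let $v$ be the lowest node of $T$ whose subcube contains $C$ and occurs in $T'$, say at $v'$. We count the sites that lead to a given $v$. If $v$ is not wide, there are at most $3^{\dim C_v}\le3^{k_v(\Delta)}$ of them.

Let $v$ be wide, and let $(U,U')$ be the comparison of $T_v$ and $T'_{v'}$. By the choice of $v$, the vertex $w'$ is a node of $U'$. Replacing $T'_{v'}$ by $T_v$ in $T'$ gives a tree for $f$, so $|T'_{v'}|\le|T_v|+\Delta$. By (3) and optimality, $k'\le k+\Delta$. The two patterns compute the same function, so Lemma 10 gives $k\le k_v(\Delta)$.

Consider a node of $U'$ above $w'$ whose variable $x$ does not occur in $U$. No hole lies below it, since $x$ is free in every hole. Thus $f$ does not depend on $x$ on the subcube of this node. Its two subtrees compute the same function, and both have size at least $L(f|_C)\ge4$.

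Deleting this node and the subtree not containing $w'$ preserves $f$ and saves at least four leaves. Doing so for all such nodes, lowest first, shows that there are at most $\lfloor\Delta/4\rfloor$ of them.

So $C$ is determined by $U$, a partial assignment to the variables of $U$, and at most $\lfloor\Delta/4\rfloor$ other literals. This is at most $4^{k_v(\Delta)}3^{k_v(\Delta)}(3n)^{\lfloor\Delta/4\rfloor}$ choices. □

**Lemma 12.** *We have $\nu\le\mathbf E\,Z=O(s)$.*

*Proof.* Put $\omega(t)=256^{(t+1)/\varepsilon}(3n)^{2\lfloor t/4\rfloor}$. The tree $T(f)$ has fewer than $2L(f)$ vertices, and $ab\le a^2+b^2$. Hence
$$Z\le\sum_{v\text{ wide}}256^{\kappa_v}+\sum_{v\text{ not wide}}256^{\kappa_v}+2L(f)\,\omega(\Delta).$$
We bound the means of the three terms in turn.

Suppose a wide $v$ has $\kappa_v=k>0$. Then some normal pattern on $C_v$ with $k$ nodes has an $\varepsilon$-rival, and its frame fits with budget $b_{C_v}(f)$. Since $\log k\le\gamma n\le\varepsilon\dim C_v$, Theorem 3 allows at most $(\eta\dim C_v)^k$ such patterns. By Lemma 7, the first term has mean at most
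$$2s+2\nu\sum_{k\ge1}(256\,\eta B)^k\le2s+\nu/8 .$$

The second term vanishes unless $\mathrm{dep}(f)\ge n/2$. By (2), its mean is at most $2s\cdot256^{\lceil\delta n\rceil}2^{-n/20}\nu=o(1)\,\nu$.

For the third term, $\omega(t)=O(1)$ when $t\le3$, and these values contribute $O(s)$. For $t\ge4$ we have $\omega(t)\le n^{0.6t}$. If $\mathrm{dep}(f)<n/2$ then all $L(f)$ leaves are wide. By Lemma 8, such functions contribute at most $2\nu\sum_{t\ge4}n^{-0.3t}=o(1)\,\nu$. For the other functions, a weighted geometric mean of (2) and Lemma 8 gives
$$\Pr[\mathrm{dep}(f)\ge n/2\text{ and }\Delta=t]\le2^{-n/100}\,n^{-0.72t}\,\nu .$$
Since $s\le2^{n/100}$, they too contribute $o(1)\,\nu$.

Together with Lemma 11, this shows that
$$\nu\le\mathbf E\,Z\le O(s)+\nu/2 .$$
Since $\nu$ is finite, the lemma follows. □

**Proof of Theorems 1 and 2.** We first show that $\mathbf E\,\mathrm{dep}(f)=O(D)$. Let $d=\lceil c\sqrt{n\log s\log n}\,\rceil$ for a large constant $c$. If $d>n/2$, then $D=\Omega(n)$ and there is nothing to prove. Otherwise apply Lemma 9 with $\nu=O(s)$, $V\le(3n)^{\log s}$ and $d\ge2\log s$. This gives $\Pr[\mathrm{dep}(f)\ge2d]\le1/n$, as needed.

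By Theorem 4, the set $S(f,\Delta+t)$ teaches $f$ within $\mathcal T_{\le s+t}$. By (4), its size is
$$O(\log n)\cdot\big(s\,(\mathrm{dep}(f)+1)+16^{t/\varepsilon}Z(f)\big).$$
Taking the mean and using Lemma 12 gives both upper bounds.

For the lower bound in Theorem 1, note that complementing one leaf of $T(f)$ gives another member of $\mathcal T_{\le s}$. A teaching set must therefore meet all $s-\Delta$ leaves. Since $Z\ge L(f)\Delta$, the functions with $\Delta\le s/2$ contribute at most $2\,\mathbf E Z/s=O(1)$ to $\mathbf E\,\Delta$. By Lemma 8, the others contribute at most $2+O(s)\sum_{j>s/2}jn^{-0.9j}=O(1)$.

For the lower bound in Theorem 2, inequality (2) shows that with probability $1-o(1)$ every leaf of $T(f)$ has dimension at least $n/2\ge t$. Split each leaf into $2^t$ subcubes by fixing $t$ free variables. Complementing $f$ on any one of them costs at most $t$ extra leaves, so $2^tL(f)$ examples are needed. Since $\mathbf E\,L(f)\ge\max(1,s-O(1))=\Omega(s)$, the average is $\Omega(2^ts)$. □

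Theorem 1 leaves a gap of a factor $O(D\log n)$. The factor $D$ comes only from the neighbors $p^y$ in part 2 of the teaching set, and we do not know whether the true average is $O(s)$. Our argument also bounds only the number of examples. Finding them in expected polynomial time from an arbitrary size-$s$ tree for the target remains open.
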